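# Instrumental Variable Tests with Invalid Candidates: Sharp Local Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a linear structural equation model has $k\ge1$ treatments and many candidates for instrumental variables (IVs). If the candidates are mutually independent IVs, then their covariance matrix together with the response, given the treatments, has the form $\Omega-\Lambda\Lambda'$, where $\Omega$ is diagonal and $\Lambda$ has $k$ columns. Kuroki and Cai (2005) characterized this form by tetrad differences and signs when $k=1$ and no covariance is zero. We allow any $k$, any pattern of zeros, and up to $t$ invalid candidates in unknown positions. We prove that a positive definite matrix takes the required form after at most $t$ candidates are discarded if and only if this is true of every submatrix involving at most $N$ candidates. Here $N=(k+2)(t+1)$ for $t\ge k$, and $N=\lfloor(k+t+3)^2/4\rfloor$ for $t\le k$. These sizes are best possible. We also find the best size for the equality constraints alone, when any variable may be discarded. All results concern population covariances.

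## 1 INTRODUCTION

The IV method identifies total effects in the presence of unobserved confounders (e.g. Brito and Pearl, 2002). Its assumptions refer to unobserved variables, so it matters which of their consequences can be checked. Pearl (1995) gave an inequality for discrete treatments. For linear models with one treatment, Kuroki and Cai (2005) observed that independent IVs produce a conditional covariance matrix $\Omega-\lambda\lambda'$. Their main theorem recognizes this form from four variables at a time, provided that no entry is zero.

In practice some candidates are invalid, and the analyst does not know which. Kang et al. (2016) studied estimation in this situation. Silva and Shimizu (2017) and Guo et al. (2026) studied tests of validity under further distributional assumptions. One invalid candidate can destroy the form $\Omega-\lambda\lambda'$, so the natural hypothesis is that the form holds after at most $t$ candidates are discarded. We ask how many candidates must be examined together to decide this hypothesis.

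The closest results concern the factor model $\Omega+\Lambda\Lambda'$ with nothing discarded. Following a question of Drton et al. (2007), Drton and Xiao (2010) proved that four variables suffice for one factor and six for two. Draisma (2010) proved, without an explicit bound, that some finite number suffices for the equality constraints with any fixed number of factors. Discarded variables can be handled by the general tolerance argument of Montejano and Oliveros (2011), which rests on critical hypergraphs (Erdős and Gallai, 1961; Tuza, 1985). It turns a criterion on $\eta$ variables into one on a number of variables of order $t^{\eta-1}$. This gives order $t^3$ for one factor and $t^5$ for two.

We show that the true growth in $t$ is linear for every $k$, and we determine the exact size for all $k\ge1$ and $t\ge0$. For one treatment and $t\ge1$ it is $3t+3$. The same sizes hold for the factor model. They also bound the number of candidates on which optimal choices of the discarded set can disagree.

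Section 2 collects the algebraic tools. Section 3 reviews the tetrad criterion and defines the matrices to be characterized. Section 4 relates them to IVs, proves the criteria, and treats dichotomous variables. Section 5 gives a numerical illustration, and Section 6 lists remaining problems.

## 2 PRELIMINARIES

### 2.1 SYMMETRIC MATRICES

Throughout, $\Sigma=(\sigma_{ij})$ is a positive definite matrix indexed by a finite set $S$. A prime on a matrix or vector denotes transposition. For a symmetric matrix $L$, we write $L[D]$ for the principal submatrix on $D$ and $L_{D\cdot}$ for the submatrix of rows in $D$.

**LEMMA 1**
Let $L$ be a real or complex symmetric matrix.

(a) If the rows in $D$ span all rows, then $\operatorname{rank}L=\operatorname{rank}L[D]$. If, moreover, $L$ is real and $L[D]$ is positive semidefinite, then so is $L$.

(b) If $L$ is real and positive semidefinite, then $L_{D\cdot}$ and $L[D]$ have the same column space.

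(c) $\operatorname{rank}L_{D\cdot}-\operatorname{rank}L[D]\le(\operatorname{rank}L-\operatorname{rank}L[D])/2$. □

These facts are standard. In (a), $L=C'L_{D\cdot}$ implies $L=C'L[D]C$. Part (b) follows by writing $L$ as a Gram matrix, and (c) is the Frobenius rank inequality.

### 2.2 DIAGONAL ASSIGNMENTS

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Let $A$ have zero diagonal and off-diagonal entries $-\sigma_{ij}$. Write $a_i$ for its $i$th row and $e_i$ for the $i$th unit vector. Define vectors in $\mathbb F^S$ by
$$v_i(\xi)=a_i+\xi e_i\quad(\xi\in\mathbb F),\qquad v_i(\infty)=e_i .$$
A finite value proposes a diagonal entry, and $\infty$ stands for discarding the variable.

**DEFINITION 1 (ASSIGNMENT)**
An assignment $x$ gives a value $x_i\in\mathbb F\cup\{\infty\}$ to each $i$ in a subset of $S$, whose size is denoted by $|x|$. It is complete if this subset is $S$. Put
$$r(x)=\dim\operatorname{span}\{v_i(x_i)\},\qquad f(x)=|x|-2r(x).$$
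The assignment $x\cap y$ is the restriction of $x$ to the positions where $x$ and $y$ are both defined and agree. □

For a complete assignment $d$, let $I(d)=\{i:d_i=\infty\}$. Let $L(d)$ be $A[S\setminus I(d)]$ with the values $d_i$ on its diagonal. Then
$$r(d)=|I(d)|+\operatorname{rank}L(d).\tag{1}$$

The next lemma uses the orthogonality that underlies the isotropic systems of Bouchet (1987). For finite values, inequality (2) is a case of a known bound for the rank of a sum (Marsaglia and Styan, 1974).

**LEMMA 2**
If complete assignments $d$ and $d^*$ differ exactly on $T$, then
$$|T|+2r(d\cap d^*)\le r(d)+r(d^*).\tag{2}$$
If $d^*$ is obtained by overwriting $d$ with an assignment $x$, then
$$f(x)-f(x\cap d)\le r(d)-r(d^*).\tag{3}$$
□

**PROOF OF LEMMA 2**
Write $v_i(d_i)=\xi_ia_i+\eta_ie_i$, where $(\xi_i,\eta_i)$ is $(1,d_i)$ or $(0,1)$. Define $(\xi_i^*,\eta_i^*)$ likewise. If $\sum\alpha_iv_i(d_i)=0$ and $\sum\beta_iv_i(d^*_i)=0$, the symmetry of $A$ gives
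$$\sum_i\alpha_i\beta_i(\xi_i^*\eta_i-\xi_i\eta_i^*)=0 .$$
The bracket is nonzero exactly on $T$. Hence the projections to $\mathbb F^T$ of the two spaces of linear relations are orthogonal under a nondegenerate bilinear form. Their dimensions are $|T|-r(d)+r(d\cap d^*)$ and $|T|-r(d^*)+r(d\cap d^*)$. These add up to at most $|T|$, which is (2).

For (3), adjoining the values of $x$ on $T$ turns $d\cap d^*$ into $d^*$, and turns its subassignment $x\cap d$ into $x$. Therefore $r(d^*)-r(d\cap d^*)\le r(x)-r(x\cap d)$. By (2),
$$f(x)-f(x\cap d)\le|T|-2r(d^*)+2r(d\cap d^*)\le r(d)-r(d^*).$$
Q.E.D.

## 3 TETRAD DIFFERENCE

### 3.1 ONE TREATMENT

A tetrad difference is an expression $\sigma_{ij}\sigma_{lm}-\sigma_{il}\sigma_{jm}$ with four distinct indices. Bekker and de Leeuw (1987) used tetrad differences to characterize the one-factor model. The counterpart with a negative sign is the following.

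**THEOREM 1 (Kuroki and Cai, 2005)**
Suppose that $|S|\ge4$ and that $\Sigma$ has no zero entry. Then $\Sigma=\Omega-\lambda\lambda'$ for a positive definite diagonal $\Omega$ and a vector $\lambda$ if and only if all tetrad differences vanish and sign changes of the variables make all off-diagonal entries negative. □

Their statement lists one more inequality, which follows from the sign condition. The same form arises for concentration matrices with one latent source (Leung et al., 2016).

### 3.2 SEVERAL TREATMENTS AND DISCARDED VARIABLES

Fix integers $k\ge1$ and $t\ge0$, and a set $P\subset S$ of protected variables, which may not be discarded. The other variables are called candidates. The set $P$ may be empty, or may contain the response and any trusted IVs.

**DEFINITION 2 (DECOMPOSABILITY)**
$\Sigma$ is $(k,t)$-decomposable if, for some set $R$ of at most $t$ candidates,
$$\Sigma[S\setminus R]=\Omega-\Lambda\Lambda',\tag{4}$$
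where $\Omega$ is positive definite and diagonal and $\Lambda$ is real with $k$ columns.

For $P=\emptyset$, $\Sigma$ is weakly $(k,t)$-decomposable if it satisfies every polynomial equation in the $\sigma_{ij}$ that holds for all positive definite $(k,t)$-decomposable matrices on $S$. □

These polynomial equations take over the role of the vanishing tetrad differences. Both notions can be expressed through assignments.

**LEMMA 3**
(a) $\Sigma$ is $(k,t)$-decomposable if and only if some real complete assignment $d$ satisfies
$$I(d)\cap P=\emptyset,\quad |I(d)|\le t,\quad L(d)\succeq0,\quad\operatorname{rank}L(d)\le k.\tag{5}$$

(b) $\Sigma$ is weakly $(k,t)$-decomposable if and only if some complex complete assignment $d$ satisfies
$$\operatorname{rank}L(d)\le k,\qquad r(d)\le k+t.\tag{6}$$
□

**PROOF OF LEMMA 3**
For (a), take $I(d)=R$ and $L(d)=\Lambda\Lambda'$. The entries $\sigma_{ii}+d_i$ of $\Omega$ are automatically positive.

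For (b), fix $R$. Let $\mathcal X_R$ be the set of complex symmetric matrices whose submatrix on $S\setminus R$ has a complete assignment with $r\le k$, where $r$ is computed in that submatrix. This rank condition is the vanishing of the minors of order $k+1$ of the matrix with rows $\xi_ia_i+\eta_ie_i$, where $(\xi_i:\eta_i)\in\mathbb P^1$. Projection along a product of projective lines preserves Zariski closed sets. So $\mathcal X_R$ is Zariski closed, and it contains every matrix satisfying (4).

Now let a polynomial vanish on all positive definite matrices satisfying (4). The parameters, namely $\Omega$, $\Lambda$ and the entries in the rows $R$, range over a nonempty open real set. Hence the polynomial vanishes for all complex parameter values.

Take a member of $\mathcal X_R$, with its assignment $d$ on $S\setminus R$. Write $L(d)=\Gamma\Gamma'$, where $\Gamma$ has $\operatorname{rank}L(d)$ columns, and pad $\Gamma$ with zero rows on $I(d)$. Off the diagonal, $A[S\setminus R]$ equals
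$$\Gamma\Gamma'+\sum_{i\in I(d)}(e_ib_i'+b_ie_i')$$
for suitable vectors $b_i$. Form $\Lambda$ by appending to $\Gamma$ the columns $\varepsilon^{-1}e_i+\varepsilon b_i$, and choose $\Omega$ to match the diagonal. By (1), $\Lambda$ has at most $k$ columns. The off-diagonal error is $O(\varepsilon^2)$, so the polynomial vanishes on $\mathcal X_R$.

Thus weak decomposability means membership in some $\mathcal X_R$ with $|R|\le t$. This implies (6), by assigning $\infty$ to $R$. Conversely, given (6), take $R\subset I(d)$ of size $\min(t,|I(d)|)$. Q.E.D.

## 4 INSTRUMENTAL VARIABLE (IV) METHOD

### 4.1 VALID SETS

Consider treatments $X=(X_1,\dots,X_k)'$, a response $Y$, covariates $W$ and candidates $Z_1,\dots,Z_n$, with a nonsingular normal distribution. Let $S=\{Z_1,\dots,Z_n,Y\}$, and let $\Sigma_{ss\cdot xw}$ be the covariance matrix of $S$ given $X$ and $W$.

**DEFINITION 3 (VALID SET)**
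A set $Z_J$ of candidates is valid if, for some $\tau\in\mathbb R^k$, its members and $Y-\tau'X$ are mutually uncorrelated given $W$. □

In a linear structural equation model on a directed acyclic graph, the following conditions suffice.

1. $W$ and $Z_J$ consist of nondescendants of the treatments.
2. $W$ d-separates $Z_J$ from $Y$ once the arrows leaving the treatments are removed.
3. The members of $Z_J$ are independent given $W$.

Indeed, let $\tau$ be the vector of effects of a joint intervention on $X$. Then $Y-\tau'X$ is the response in the model without those arrows, and $W$ and $Z_J$ are unchanged in that model.

**PROPOSITION 1**
Let $P=\{Y\}$. If all but at most $t$ candidates form a valid set, then $\Sigma_{ss\cdot xw}$ is $(k,t)$-decomposable. Conversely, every positive definite $(k,t)$-decomposable matrix arises in this way from some normal distribution. □

**PROOF OF PROPOSITION 1**
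Let $V=(Z_J,\,Y-\tau'X)$. Its covariance matrix $\Omega$ given $W$ is diagonal. Given both $X$ and $W$, the vectors $V$ and $(Z_J,Y)$ have the same covariance matrix, namely $\Omega-\Sigma_{vx\cdot w}\Sigma_{xx\cdot w}^{-1}\Sigma_{vx\cdot w}'$. This is (4).

Conversely, given (4), pad $\Lambda$ with zero rows on $R$. Let $W$ be empty, let $X$ be standard normal, and generate $S$ as $\Lambda X+\epsilon$ with an independent $\epsilon\sim N(0,\Sigma)$. Then $\Sigma_{ss\cdot x}=\Sigma$, and the variables outside $R$ have covariance matrix $\Omega$. So Definition 3 holds with $\tau=0$. Q.E.D.

### 4.2 LINEAR CASE

By Proposition 1, decomposability is exactly what the hypothesis of at most $t$ invalid candidates says about $\Sigma_{ss\cdot xw}$. To state our criteria, put
$$N(k,t)=\begin{cases}\lfloor(k+t+3)^2/4\rfloor,&t\le k,\\ (k+2)(t+1),&t\ge k,\end{cases}\qquad M(k,t)=\begin{cases}(k+1)(t+2),&t\le k,\\ (k+2)(t+1),&t\ge k.\end{cases}$$

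**THEOREM 2**
Let $k\ge1$ and $t\ge0$. A positive definite $\Sigma$ is $(k,t)$-decomposable if and only if $\Sigma[P\cup Q]$ is $(k,t)$-decomposable for every set $Q$ of at most $N(k,t)$ candidates. For every $k$, $t$ and $|P|$, the statement is false with $N(k,t)-1$ in place of $N(k,t)$. □

**THEOREM 3**
Let $k\ge1$, $t\ge0$ and $P=\emptyset$. A positive definite $\Sigma$ is weakly $(k,t)$-decomposable if and only if all its principal submatrices of order at most $M(k,t)$ are. For every $k$ and $t$, the statement is false with $M(k,t)-1$ in place of $M(k,t)$. □

The discarded variables may differ from one submatrix to another. No consistency among these choices is assumed.

The two proofs share their first steps. Call a complete assignment *good* if it satisfies (5) in the setting of Theorem 2, where $\mathbb F=\mathbb R$, or (6) in the setting of Theorem 3, where $\mathbb F=\mathbb C$. Good assignments remain good when a candidate is deleted, which proves necessity in both theorems.

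For sufficiency, pass to a minimal submatrix that contains $P$ and has no good assignment. We may thus assume that $\Sigma$ is *critical*: it has no good assignment, but $\Sigma[S\setminus\{i\}]$ has one for each candidate $i$. We must bound $n=|S\setminus P|$, and may assume $n\ge1$.

Put $q=t+1$. For each candidate $i$, extend a good assignment of $\Sigma[S\setminus\{i\}]$ by the value $\infty$ at $i$. Call the result the *witness* $d^i$. Every witness $d$ satisfies
$$\operatorname{rank}L(d)\le k,\qquad r(d)\le k+q.$$
In the setting of Theorem 2, also $L(d)\succeq0$, $I(d)\cap P=\emptyset$ and $|I(d)|=q$. The last equality holds because $d$ is not good.

Let $d^0$ minimize $r$ over all complete assignments, and put
$$m=r(d^0),\qquad c=k+q-m\ge0 .$$

**LEMMA 4**
Let $\Sigma$ be critical, $x$ an assignment and $i$ a candidate.

(a) If $x$ has a finite value at $i$, then $r(x\cap d^i)<r(x)$.

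(b) $f(x)-f(x\cap d^i)\le c$.

(c) $n\le m(k+t+3-m)$. □

**PROOF OF LEMMA 4**
If (a) fails, then $v_i(x_i)$ is a combination of the vectors $v_j(d^i_j)$, $j\ne i$. Let $d$ be $d^i$ with the value $x_i$ at $i$. Deleting the coordinates in $I(d)$ shows that row $i$ of $L(d)$ is a combination of its other rows. By Lemma 1(a), $L(d)$ has the rank of $L(d^i)$, and it is positive semidefinite in the setting of Theorem 2. Since $|I(d)|=|I(d^i)|-1$, the assignment $d$ is good, a contradiction.

Part (b) follows from (3) and the minimality of $m$.

For (c), start from $x=d^0$, where $f(x)=|S|-2m$. While $x$ has a finite value at some candidate $i$, replace it by $x\cap d^i$. By (a) there are at most $m$ steps. At the end, the remaining candidates carry distinct unit vectors, so there are at most $r(x)$ of them and $f(x)\le|P|$. By (b), $|S|-2m-mc\le|P|$. Q.E.D.

Lemma 4(c) settles sufficiency for $t\le k$. For Theorem 2, maximize over $m$. For Theorem 3, we have $m\ge k+1$ because $d^0$ is not good, and then
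$$m(k+t+3-m)-(k+1)(t+2)=(m-k-1)(t+2-m)\le0 .$$
For $t>k$ we have $q\ge k+2$ and
$$m(k+t+3-m)-(k+2)q=(m-k-2)(q-m).$$
It therefore remains, in both theorems, to prove $n\le(k+2)q$ when
$$k+2<m<q.\tag{7}$$
In this range the bound of Lemma 4(c) can be quadratic in $t$. We shall show that most intersections lower $f$ by much less than $c$. The exchange used for this is modelled on Hajnal's (1965) argument for intersections of maximum cliques.

Fix a witness $u$, to be chosen later. For $D\subset S\setminus I(u)$ and $I\subset I(u)$, let $[D,I]$ be the restriction of $u$ to $D\cup I$. Let $\gamma(D,I)$ be the rank of the matrix with rows $v_j(u_j)$, $j\in D$, after the columns in $I$ are deleted. Then
$$r[D,I]=|I|+\gamma(D,I),\qquad f[D,I]=|D|-|I|-2\gamma(D,I).\tag{8}$$
Put $g(D)=\operatorname{rank}L(u)[D]$, so that $g(D)\le k$ and $g(D)\le\gamma(D,I)$. For a witness $d$, we have $[D,I]\cap d=[D_d,I_d]$, where
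$$D_d=\{j\in D:d_j=u_j\},\qquad I_d=I\cap I(d).$$

**LEMMA 5**
Suppose that $\gamma(D_d,I)=\gamma(D,I)$. Then $f[D,I]-f[D_d,I_d]$ is at most $k$ in the setting of Theorem 2, and at most $0$ in the setting of Theorem 3. □

**PROOF OF LEMMA 5**
Let $d^*$ be $d$ overwritten with $[D,I]$. The indices of $L(d^*)$ avoid $I$. By the hypothesis, its rows in $D\setminus D_d$ are therefore combinations of its rows in $D_d$. Deleting the indices in $D\setminus D_d$ leaves a principal submatrix of $L(d)$. By Lemma 1(a), $\operatorname{rank}L(d^*)\le k$.

In the setting of Theorem 2, also $L(d^*)\succeq0$ and $I(d^*)\cap P=\emptyset$. As $d^*$ is not good, $r(d^*)\ge|I(d^*)|\ge q$. In the setting of Theorem 3, $d^*$ is again not good, so $r(d^*)\ge k+q$. Now apply (3). Q.E.D.

**PROOF OF THEOREM 2 (SUFFICIENCY)**
Assume (7) and put $h=q-m>0$, so that $c=k+h$. Call $(D,I)$ *tight* if $\gamma(D,I)=g(D)$. This means that every column outside $I$, restricted to the rows $D$, lies in the column space of $L(u)[D]$. By Lemma 1(b), $(D,I(u))$ is always tight.

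If $(D,I)$ is tight, then so is $(D_d,I_d)$ for every witness $d$. To see this, note that a column outside $I_d$ is outside $I$ or outside $I(d)$. In the first case, use tightness and then Lemma 1(b) for $L(u)$. In the second, use Lemma 1(b) for $L(d)$.

First, we show by induction on $|D|$ that every tight pair satisfies
$$f[D,I]\le|P|+h\,g(D)+k\,r[D,\emptyset].\tag{9}$$
This is clear if $D\subset P$. Otherwise, let $d$ be the witness of a candidate in $D$. Then $r[D_d,\emptyset]<r[D,\emptyset]$ by Lemma 4(a). If $g(D_d)<g(D)$, passing to $[D_d,I_d]$ lowers $f$ by at most $k+h$, by Lemma 4(b). If $g(D_d)=g(D)$, then
$$\gamma(D,I)\ge\gamma(D_d,I)\ge g(D_d)=\gamma(D,I),$$
so $f$ falls by at most $k$, by Lemma 5. In both cases (9) follows from the induction hypothesis.

Next, we choose the starting pair. If $d^0$ is infinite at every candidate, then $n\le m<q$ and we are done. Otherwise, let $u$ be the witness of a candidate at which $d^0$ is finite. Write $d^0\cap u=[D,J]$ and $g=g(D)$. By Lemma 4,
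$$\delta:=m-r[D,J]\ge1,\qquad f[D,J]\ge|S|-2m-c.\tag{10}$$
Note that $r[D,\emptyset]\le m-\delta$.

*Case 1: $(D,J)$ is tight.* By (9) and (10),
$$n\le2m+c+hk+k(m-1)=(k+2)m+(k+1)h\le(k+2)q .$$

*Case 2: $\gamma(D,J)\ge g+1$.* Consider the tight pair $(D,I)$ with $I=I(u)$, so that $|I|=q$. By (8), (10) and $m+c=k+q$,
$$\begin{aligned}f[D,I]&=f[D,J]+(m-\delta)+\gamma(D,J)-q-2g\\&\ge|S|-k-2q-\delta+1-g.\end{aligned}\tag{11}$$
We claim that
$$f[D,I]\le|P|+hk+k(m-\delta)-g.\tag{12}$$
If $D\subset P$, this follows from (8). Otherwise, let $d$ be the witness of a candidate in $D$. Every complete assignment containing $[D,I]$ has rank at least $q+g$. Hence (3) gives $f[D,I]\le f[D_d,I_d]+k-g$. Applying (9) to $(D_d,I_d)$, with $r[D_d,\emptyset]\le m-\delta-1$, proves (12).

Comparing (11) with (12), we obtain
$$n\le(k+2)q-(k-1)(\delta-1)\le(k+2)q .$$
Q.E.D.

**PROOF OF THEOREM 3 (SUFFICIENCY)**
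Assume (7), so that $q\ge k+4$. Lemma 1(b) is no longer available, and $\gamma$ can increase when $I$ shrinks. In its place we use the following consequence of Lemma 1(c).

(∗) If a witness $d$ agrees with $u$ on $D$, then the columns outside $I(d)$, restricted to the rows $D$, add at most $(k-g(D))/2$ dimensions to the column space of $L(u)[D]$.

Choose witnesses $u$ and $w$ for which the number $\Delta$ of positions where they differ is largest. Let $\omega(D)$ be the maximum of $|D\setminus D_d|$ over all witnesses $d$. It cannot increase when $D$ shrinks. Write $z_+=\max(z,0)$.

First, we show by induction on $|D|$ that every pair satisfies
$$f[D,I]\le\gamma(D,I)\,(\omega(D)-2)_++\tfrac k2|I|.\tag{13}$$
This is clear for empty $D$. Otherwise $\omega=\omega(D)\ge1$, since every variable is a candidate. Take a witness $d$ attaining $\omega$.

If $\gamma(D_d,I)<\gamma(D,I)$, then $f[D,I]\le f[D_d,I]+\omega-2$ by (8). The induction hypothesis for $(D_d,I)$ gives (13).

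If $\gamma(D_d,I)=\gamma(D,I)$, put $a=\gamma(D_d,I_d)-\gamma(D_d,I)$ and $b=|I|-|I_d|$. By (∗) applied to $D_d$, we have $0\le a\le k/2$. Lemma 5 gives $f[D,I]\le f[D_d,I_d]$, which by (8) means $\omega\le b-2a$. Hence $a(\omega-2)_+\le kb/2$. The induction hypothesis gives
$$f[D,I]\le(\gamma(D,I)+a)(\omega-2)_++\tfrac k2(|I|-b),$$
and (13) follows.

Next, apply (13) to $[D,I]=u\cap w$, and write $\gamma=\gamma(D,I)$. Every column outside $I$ is outside $I(u)$ or outside $I(w)$. Using (∗) for both $u$ and $w$ gives $\gamma\le k$. By (2),
$$\Delta=|S|-|D|-|I|\le2(k+q-|I|-\gamma).\tag{14}$$
Any witness $d$ differs from both $u$ and $w$ on $D\setminus D_d$. It also differs from at least one of them at each of the $\Delta$ positions where they disagree. By the choice of $u$ and $w$, this yields $2|D\setminus D_d|+\Delta\le2\Delta$. So $\omega(D)\le\Delta/2$, and
$$f[D,I]\le\gamma\,(k+q-2-\gamma-|I|)_++\tfrac k2|I| .$$
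The right side is convex in $|I|\in[0,k+q]$. Its values at the two endpoints are
$$k(q-2)-(k-\gamma)(q-2-\gamma)\qquad\text{and}\qquad k(k+q)/2 .$$
Both are at most $k(q-2)$, because $\gamma\le k\le q-4$. By (8) and (14),
$$|S|\le2(k+q)+f[D,I]\le(k+2)q .$$
Q.E.D.

**PROOF OF THEOREMS 2 AND 3 (SHARPNESS)**
Take $\mu$ groups of $\nu$ candidates each, where $2\le\mu\le k+2$, $\nu\ge2$ and $\mu+\nu=k+t+3$. With $\mathbf 1$ a vector of ones, define the $\mu\times\mu$ matrix
$$G=\begin{cases}(\mu-\frac12)\,\mathrm{Id}-\mathbf{11}',&\mu\le k+1,\\(\mu-1)\,\mathrm{Id}-\mathbf{11}',&\mu=k+2.\end{cases}$$
It is nonsingular and has exactly one negative eigenvalue. Let $L$ have entry $G_{ab}$ whenever the row is in group $a$ and the column is in group $b$. Let $A$ be the off-diagonal part of $L$, and let $\bar d$ be its diagonal. Put $\Sigma=\kappa\,\mathrm{Id}-A$, with $\kappa$ large enough to make $\Sigma$ positive definite.

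Let $d$ be a real or complex complete assignment. Suppose that $d$ differs from $\bar d$ throughout exactly $e\ge1$ groups. Then $r(d\cap\bar d)=\mu-e$, and (2) gives
$$r(d)\ge e\nu+2(\mu-e)-\mu\ge\mu+\nu-2=k+t+1 .$$
If there is no such group, then $G$ is a principal submatrix of $L(d)$. By Lemma 3, $\Sigma$ is not $(k,t)$-decomposable. If $\mu\ge k+1$, it is not even weakly so.

Now delete any candidate, and discard $t$ more from the same group. If $\mu=k+2$, that group has disappeared. The rest of $G$ is positive semidefinite of rank $k$, and hence so is the rest of $L$.

If $\mu\le k+1$, then $\ell=k+2-\mu\ge1$ members of the group remain. By Lemma 1(a) we may keep just one member of each other group. These representatives form a positive definite block of order $\mu-1$. Its Schur complement is $-\theta\mathbf{11}'$, with $\theta>0$ because $\det G<0$. Adding $\ell\theta$ to the $\ell$ diagonal entries makes this complement positive semidefinite of rank $\ell-1$. The total rank is then $\mu+\ell-2=k$.

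Thus every proper principal submatrix of $\Sigma$ is $(k,t)$-decomposable, and $\mu\nu$ candidates are needed to detect the failure. For $t>k$, take $\mu=k+2$. For $t\le k$, take $\mu=\lfloor(k+t+3)/2\rfloor$ in Theorem 2 and $\mu=k+1$ in Theorem 3. For nonempty $P$, adjoin protected variables that are uncorrelated with all other variables. Q.E.D.

For one treatment the criterion can be written explicitly. Call a quadruple *violated* if one of its tetrad differences is nonzero. Call a triple *violated* if, for some labelling, $\sigma_{ij}\sigma_{il}\ne0$ and $\sigma_{ij}\sigma_{il}\sigma_{jl}\ge0$.

**COROLLARY 1**
$\Sigma$ is $(1,t)$-decomposable if and only if some set of at most $t$ candidates meets all violated triples and quadruples. For $t\ge1$, it suffices to check this within $P\cup Q$ for every set $Q$ of at most $3t+3$ candidates, and $3t+2$ does not suffice. □

**PROOF OF COROLLARY 1**
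By Theorem 2, we need only show that $\Sigma=\Omega-\lambda\lambda'$ exactly when nothing is violated. Necessity follows from $\sigma_{ij}=-\lambda_i\lambda_j$.

Conversely, the condition on triples makes the graph of nonzero off-diagonal entries a disjoint union of cliques. The condition on quadruples allows at most one clique with two or more vertices. Put $\lambda_i=0$ outside it. Inside it, change signs so that the off-diagonal entries of one row are negative. The condition on triples then makes all off-diagonal entries of the clique negative. For four or more vertices apply Theorem 1. For three, take $\lambda_i=(-\sigma_{ij}\sigma_{il}/\sigma_{jl})^{1/2}$. The case of two is immediate. Q.E.D.

**COROLLARY 2**
Suppose that (4) holds for some set $R$ of candidates, and that the least size of such a set is $s\ge1$. Then the union of all such sets of size $s$ has at most $N(k,s-1)$ elements. For $s\ge k+1$ this bound is $(k+2)s$. □

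**PROOF OF COROLLARY 2**
By Theorem 2, some $\Sigma[P\cup Q]$ with $|Q|\le N(k,s-1)$ is not $(k,s-1)$-decomposable. Every set $R$ satisfying (4) therefore has at least $s$ elements in $Q$. Those of size $s$ lie inside $Q$. Q.E.D.

**COROLLARY 3**
Theorem 2 remains true with $\Omega+\Lambda\Lambda'$ in place of $\Omega-\Lambda\Lambda'$ in (4). □

**PROOF OF COROLLARY 3**
Give $A$ the off-diagonal entries $\sigma_{ij}$. Call a value at $i$ *allowed* if it is finite and smaller than $\sigma_{ii}$. Add to (5) the requirement that all finite values be allowed. Lemma 4(a) then holds for allowed values.

In any assignment, the vectors at the positions without an allowed value are linearly independent. This is because a principal submatrix of $\Sigma$ plus a nonnegative diagonal matrix is nonsingular. Hence the proof of Lemma 4(c) and the choice of $u$ before (10) go through with "allowed" in place of "finite". Lemma 5 and the remaining uses of Lemma 4(a) involve only values taken from witnesses, so they are unchanged. For sharpness use $\Sigma=\kappa\,\mathrm{Id}+A$ with large $\kappa$. Q.E.D.

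### 4.3 DISCRETE CASE

Let the observed variables be dichotomous, and fix a stratum $W=b$ in which $(X,S)$ has a nonsingular covariance matrix. Let $U$ collect the unobserved confounders and any invalid candidates that affect $Y$ directly. Assume that $U$ and the members of $Z_J$ are mutually independent in this stratum, and that the effects are constant:
$$\Pr(Y=1\mid X=x,\,U=u,\,Z_J=z,\,W=b)=\tau'x+\phi(u).$$
Then $E(Y-\tau'X\mid Z_J,W=b)$ does not depend on $Z_J$. So $Z_J$ is valid in the stratum.

The first half of Proposition 1 uses only second moments. Therefore, if $Z_J$ omits at most $t$ candidates, the matrix $\Sigma_{ss}-\Sigma_{sx}\Sigma_{xx}^{-1}\Sigma_{sx}'$ of the stratum is $(k,t)$-decomposable. Theorem 2 decides this necessary condition locally. We do not claim that every decomposable matrix arises from dichotomous variables.

## 5 APPLICATION

We illustrate the criterion with a constructed example. Let $k=t=1$, and suppose that six candidates have the following covariance matrix given the treatment and the covariates:
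$$\begin{pmatrix}1&-0.1&0.1&0.1&0.1&0.1\\-0.1&1&0.1&0.1&0.1&0.1\\0.1&0.1&1&-0.1&0.1&0.1\\0.1&0.1&-0.1&1&0.1&0.1\\0.1&0.1&0.1&0.1&1&-0.1\\0.1&0.1&0.1&0.1&-0.1&1\end{pmatrix}.$$
An analyst who sees only $Z_2,\dots,Z_6$ can discard $Z_2$ and obtain (4), with $\Omega=1.1\,\mathrm{Id}$ and $\lambda=\sqrt{0.1}\,(1,1,-1,-1)'$. By symmetry, any five candidates are compatible with one invalid candidate. However, $\{Z_1,Z_3,Z_5\}$ and $\{Z_2,Z_4,Z_6\}$ are disjoint violated triples. So every valid set omits at least two candidates. Corollary 1 shows that, for $k=t=1$, no failure of decomposability requires more than six candidates to detect.

Table 1 gives further values.

Table 1: $N(k,t)$, with $M(k,t)$ in parentheses where it differs

| | $t=1$ | $t=2$ | $t=3$ | $t=5$ | $t=10$ |
|---|---|---|---|---|---|
| $k=1$ | 6 | 9 | 12 | 18 | 33 |
| $k=2$ | 9 | 12 | 16 | 24 | 44 |
| $k=3$ | 12 | 16 | 20 | 30 | 55 |
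| $k=5$ | 20 (18) | 25 (24) | 30 | 42 | 77 |

## 6 CONCLUSION

We have extended the criterion of Kuroki and Cai (2005) to several treatments, zero covariances and invalid candidates, and have found the exact number of candidates that must be examined together. For $t\ge k$ this number is $(k+2)(t+1)$. The same number is sharp for the equality constraints when no variable is protected.

Some problems remain. First, our results concern population matrices, and a finite-sample test needs a distribution theory for the local conditions. Second, the criterion uses only $\Sigma_{ss\cdot xw}$. It can refute validity but cannot establish it, and the covariances with the treatments supply further constraints. Third, we have not determined the sharp sizes when the valid IVs are themselves correlated through latent factors.
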